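# How Many Filters Does Convolutional Persistence Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolutional persistence describes an image by the persistence diagrams of its convolutions with a family of filters. Its injectivity theory uses a whole sphere of filters, while applications use only a few. We ask how many are needed to determine exactly, with high probability, a square image with $N$ independent uniform real pixels. We use $b\times b$ filters, stride one and the lower-* filtration, with $b\ge2$ fixed and $N\to\infty$. The answer is a power of $N$. Every bank chosen independently of the image needs more than $N^{1/(2b^3)}$ filters, and a suitable bank needs at most $N^{18/b^3}$. Gaussian banks fail below the order $N^{1/(2b^2+2b-3)}$, and for $b\ge10$ they succeed above it. For large $b$, random filters are therefore polynomially worse than designed ones. The obstruction is a region in which the image is close to a constant plus two exponentials. It also shows that no finite bank is generically injective on images of side at least $2b+1$.

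## 1 Overview

Persistent homology summarizes an image by recording how the topology of its sublevel-sets changes. One such summary loses much of the image. Solomon and Bendich [SB22] proposed convolving the image with many filters and keeping a diagram for each. The resulting map from unit filters to diagrams is their *Convolutional Persistence Transform* (CPT). They give a generic injectivity theorem for it, treating the patches of an image as the vertices of a surface and the filters as directions in which to scan that surface.

That theorem differs from the practical use of the transform in three ways:

- (Number) The theorem uses infinitely many filters, and the experiments use at most 25. The first open question in [SB22] asks for bounds on the number required.
- (Stride) For planar images, the theorem asks that the product of the strides be at least 7. The experiments use stride one.
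- (Choice) Random filters do well in the experiments, and [SB22] suggests a connection with Johnson–Lindenstrauss theory. This leaves open whether logarithmically many could preserve an image, and whether designed filters do better.

Our goal is to find how far injectivity survives when the sphere is replaced by a finite bank.

To see the obstruction, consider the image $c+a_12^{x_1}+a_22^{x_2}$. Each of its convolutions has the same form, and so is strictly monotone in one coordinate unless the filter annihilates both exponentials. Persistence records nothing in the interior of a monotone region, so a pixel in the middle can be changed unnoticed. A large random image contains regions close to images of this kind. How close they must be depends on how nearly the bank can annihilate two exponentials.

### 1.1 Results

Let the image have $N=n^2$ independent pixels, uniform on $[0,1]$. Use $b\times b$ filters with stride one and the lower-* filtration, fix $b\ge2$, and put

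$$\gamma=\frac{(2b+1)^2-7}{2}=2b^2+2b-3.$$

The following hold with high probability as $n\to\infty$.

- Any bank of $o\big(N^{1/((b-1)\gamma)}/\log^2N\big)$ filters, chosen independently of the image, fails to determine it (Theorem 1). Note that $(b-1)\gamma<2b^3$. Some bank of at most $N^{18/b^3}$ filters succeeds (Theorem 3). The optimal size is thus $N^{\Theta(1/b^3)}$.
- A Gaussian bank of $M$ filters fails if $M/N^{1/\gamma}\to0$ (Theorem 1). For $b\ge10$, it succeeds if $M/N^{1/\gamma}\to\infty$ (Theorem 2).

For $b\ge37$ we have $18/b^3<1/\gamma$, so Gaussian banks lose a power of $N$. The lower bounds allow full persistence diagrams, while the upper bounds use only Euler characteristic curves. All of these results concern exact recovery from exact data.

### 1.2 Organization

Section 2 reviews critical vertices and sets up notation for filters. Section 3 defines recovery by a finite bank and discusses prior work. Section 4 proves the lower bounds and then the upper bounds. Section 5 lists open questions.

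## 2 Background

Throughout, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $b$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$.

### 2.1 Critical Vertices

Let $R\subset\mathbb Z^2$ be a square grid, regarded as the vertex set of a two-dimensional cubical complex. A function $u:R\to\mathbb R$ filters this complex by the *lower-\* rule*: each cell enters with its highest vertex. We write $\operatorname{Diag}(u)$ for the persistence diagrams in all degrees. They determine the Euler characteristic curve.

Suppose $u$ is injective. The *lower link* of $r$ is a subgraph of a 4-cycle. Its vertices are the horizontal and vertical neighbors of $r$ that are lower than $r$. It has an edge for each unit square whose highest corner is $r$. Call $r$ *regular* if its lower link is a nonempty path, possibly a single point, and *critical* otherwise.

Passing the level $u(r)$ attaches a cone over the lower link. At a regular vertex this is a homotopy equivalence, so no bar starts or ends there. At a critical vertex the Euler characteristic jumps. In particular, $\operatorname{Diag}(u)$ depends only on the order of the vertices and the values at the critical ones.

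**Lemma 1.** *Let $u$ be injective.*

*(a) An interior vertex is regular if $u$ increases along all three rows of the $3\times3$ block centered at it. The same holds if $u$ decreases, or with columns in place of rows.*

*(b) A vertex $r$ is critical for $u$ or for $-u$ in each of these cases:*

1. *$r$ is interior, its two horizontal neighbors lie on the same side of $u(r)$, and so do its two vertical neighbors;*
2. *in some unit square containing $r$, the corners adjacent to $r$ lie on one side of $u(r)$ and the opposite corner lies on the other;*
3. *$r$ is on the boundary, and its two neighbors along the boundary lie on the same side of $u(r)$.*

*Proof.* (a) The left neighbor is in the lower link and the right neighbor is not. If a vertical neighbor is lower than the center, so is the vertex to its left, and hence it is joined to the left neighbor. The link is a path.

(b) In cases 1 and 3, one choice of sign makes the lower link empty or a pair of isolated points. In case 2, choose the sign that makes the adjacent corners lower. The link contains both, but not the edge between them. If it is connected, it contains all four neighbors, and then the lower link for the other sign is empty. ∎

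### 2.2 Filters as Polynomials

We identify a finitely supported $g:\mathbb Z^2\to\mathbb R$ with the Laurent polynomial $g(z)=\sum_a g(a)z^a$, where $z^a=z_1^{a_1}z_2^{a_2}$. We write $\langle g,f\rangle=\sum_a g(a)f(a)$.

For a finite-dimensional space $G$ of such polynomials, let $\operatorname{in}(G)\subset\mathbb Z^2$ be the set of lexicographically leading exponents of its nonzero elements. Let $GH$ denote the span of all products of elements of $G$ and $H$. Then

$$|\operatorname{in}(G)|=\dim G,\qquad \operatorname{in}(GH)\supseteq\operatorname{in}(G)+\operatorname{in}(H).\tag{1}$$

## 3 Finite Filter Banks

### 3.1 Recovery from a Bank

Put $P=\{0,\dots,n-1\}^2$, $B=\{0,\dots,b-1\}^2$, $R=\{0,\dots,n-b\}^2$ and $s=b^2$. An image is a function $f:P\to\mathbb R$, and a filter is a nonzero $g\in\mathbb R^B$. The *window* of $r\in R$ is $r+B$, and its *patch* is the vector $p_r=(f(r+a))_{a\in B}$. Convolution is

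$$(f*g)(r)=\langle g,p_r\rangle=\langle z^rg,f\rangle .$$

Unless stated otherwise, $f$ is uniform on $[0,1]^P$. For each fixed filter, $f*g$ is then almost surely injective.

**Definition 1.** A *bank* $\mathcal G$ is a finite set of filters. It *determines* $f$ if no other image $f':P\to\mathbb R$ satisfies $\operatorname{Diag}(f'*g)=\operatorname{Diag}(f*g)$ for all $g\in\mathcal G$. A *Gaussian bank* consists of standard Gaussian filters, independent of one another and of $f$.

Normalizing a filter only rescales its diagrams, so a Gaussian bank is equivalent to a uniform sample from the sphere.

**Definition 2.** Suppose $f*g$ is injective for every $g\in\mathcal G$. A pixel is *hidden* if every vertex whose window contains it is regular for every $f*g$. A vertex is *seen* if it is critical for at least $s+1$ of these convolutions.

A small change to a hidden pixel preserves the vertex orders and the critical values. An image with a hidden pixel is therefore not determined.

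### 3.2 Prior Work

The Persistent Homology Transform and its injectivity are due to [TMB14], with general versions in [GLM18, CMT18]. Curry, Mukherjee and Turner [CMT18] show that finitely many partly adaptive directions suffice for an embedded complex, given a lower bound on the curvature at each vertex and a bound on the number of critical values.

Our lower bounds start from the observation that a nearly flat vertex escapes a finite set of directions. This appears in [FMMSW18]. It gives worst-case lower bounds linear in the number of edges [FMS24] and in the number of vertices [FMMM25], and these are the closest earlier results that we know. Those constructions position vertices freely. With stride one, neighboring patches share most of their coordinates, and hiding a pixel means making $b^2$ vertices regular at once. We find the probability that this happens in a random image. Recovery from persistence along the heat flow, a different family of linear transforms, is studied in [PGPR26].

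Several of our tools are classical. Measuring curvature by the proportion of directions in which a vertex is critical goes back to Banchoff [Ban67]. The link between exponential sums and low-rank patch matrices underlies Prony's method. Pivoting on a largest minor is the maximal-volume principle [GT01]. Lemma 2 combines a genericity argument in the spirit of unlabeled sensing [UHV18] with assembly by overlaps, as in [MR15].

## 4 Theoretical Results

### 4.1 Lower Bounds

Let $U_1$ and $U_2$ be small squares in $\mathbb R^2$, centered at $(2,1)$ and $(1,2)$. Their size depends only on $b$ and is fixed in the next proof.

**Definition 3.** A pair $(\zeta_1,\zeta_2)\in U_1\times U_2$ is *$\epsilon$-good* for $\mathcal G$ if $\max(|g(\zeta_1)|,|g(\zeta_2)|)\ge\epsilon\|g\|$ for every $g\in\mathcal G$. Here $g(\zeta)$ is the value of the polynomial $g$ at $\zeta$.

**Proposition 1.** *Let $b\ge2$, $n\ge2b+1$ and $0<\epsilon\le1$. Suppose at least half of $U_1\times U_2$, by volume, is $\epsilon$-good for $\mathcal G$. Then the probability that no pixel is hidden is at most $\exp(-c_bN\epsilon^{2\gamma})$, where $c_b>0$.*

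*Proof.* Let $D=\{0,\dots,2b\}^2$. The windows containing its central pixel are those of $Q=\{1,\dots,b\}^2$. The windows of $Q^+=\{0,\dots,b+1\}^2$ all lie in $D$. Consider the seven-parameter family

$$F_\theta(x)=c+a_1\zeta_1^x+a_2\zeta_2^x,\qquad x\in D,$$

near the point $\theta_0$ given by $c=\frac12$, $a_1=a_2=2^{-2b-3}$, $\zeta_1=(2,1)$ and $\zeta_2=(1,2)$. These images lie in $(0,1)^D$.

At $\theta_0$, the partial derivatives are nonzero multiples of

$$1,\quad 2^{x_1},\quad x_12^{x_1},\quad x_22^{x_1},\quad 2^{x_2},\quad x_12^{x_2},\quad x_22^{x_2}.$$

They are linearly independent, since $1,t,2^t,t2^t$ are independent on four consecutive integers. Their orthogonal complement $Y\subset\mathbb R^D$ has dimension $2\gamma$, and $(\theta,y)\mapsto F_\theta+y$ is a diffeomorphism near $(\theta_0,0)$.

For any filter $g$,

$$(F_\theta*g)(r)=\text{const}+\alpha_1\zeta_1^r+\alpha_2\zeta_2^r,\qquad \alpha_i=a_i\,g(\zeta_i).$$

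Suppose $|\alpha_1|\ge|\alpha_2|$. If $U_1$ and $U_2$ are small enough, every horizontal increment of $\zeta_1^r$ on $Q^+$ is at least $3/4$, and every horizontal increment of $\zeta_2^r$ has modulus at most $1/4$. The horizontal increments of $F_\theta*g$ then have the sign of $\alpha_1$ and modulus at least $|\alpha_1|/2$. If $|\alpha_2|\ge|\alpha_1|$, the corresponding statement holds vertically.

When $(\zeta_1,\zeta_2)$ is $\epsilon$-good, these increments have modulus $\gtrsim\epsilon\|g\|$ for every $g\in\mathcal G$. They keep their signs after adding any $y$ with $\|y\|\le c'\epsilon$, for a small $c'$ depending on $b$. By Lemma 1(a), the central pixel is then almost surely hidden.

The images $F_\theta+y$ obtained in this way fill a set of volume $\gtrsim\epsilon^{2\gamma}$. Finally, $P$ contains $\gtrsim N$ disjoint translates of $D$, and $f$ is independent on them. ∎

**Theorem 1.** *Fix $b\ge2$. In each of the following cases, the probability that a bank of $M$ filters determines $f$ tends to $0$ as $n\to\infty$.*

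*(a) The bank is chosen independently of $f$, and $M=o\big(N^{1/((b-1)\gamma)}/\log^2N\big)$.*

*(b) The bank is Gaussian, and $M=o(N^{1/\gamma})$.*

*Proof.* Put $\epsilon=(\omega/N)^{1/(2\gamma)}$, where $\omega\to\infty$ sufficiently slowly. By Proposition 1, it is enough to show that at least half of all pairs are $\epsilon$-good, with probability tending to $1$.

(a) Let $m=b-1$. We use the following form of the Remez inequality. If a polynomial $q$ of degree at most $m$ has a coefficient of modulus at least $a$, then the subset of a fixed interval on which $|q|\le\epsilon$ has length $\lesssim(\epsilon/a)^{1/m}$. Indeed, a set of length $\ell$ contains $m+1$ points at mutual distances $\gtrsim\ell$, and Lagrange interpolation at them bounds all coefficients by $O(\epsilon\ell^{-m})$.

Let $\|g\|=1$ and write $g(\lambda,\mu)=\sum_jq_j(\lambda)\mu^j$. Some $q=q_j$ has a coefficient of modulus at least $1/b$. Applying the inequality first in $\mu$ and then to $q$ gives

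$$\operatorname{area}\{\zeta\in U_i:|g(\zeta)|\le\epsilon\}\lesssim\int\min\big\{1,(\epsilon/|q(\lambda)|)^{1/m}\big\}\,d\lambda\lesssim\epsilon^{1/m}\log(1/\epsilon).$$

The proportion of pairs that are not good is therefore $\lesssim M\epsilon^{2/m}\log^2(1/\epsilon)=o(1)$.

(b) The functionals $g\mapsto g(\zeta_1)$ and $g\mapsto g(\zeta_2)$ are linearly independent, uniformly on $U_1\times U_2$. A uniform point of the sphere in $\mathbb R^s$, $s\ge4$, has a projection of bounded density on each plane. So a fixed pair fails to be good with probability $\lesssim M\epsilon^2=o(1)$. Markov's inequality finishes the proof. ∎

**Corollary 1.** *For $b\ge2$ and $n\ge2b+1$, the diagrams of a finite bank are not injective on any open dense set of images.*

*Proof.* Some pair is $\epsilon$-good for some $\epsilon>0$. The proof of Proposition 1 then gives a nonempty open set of images with a hidden pixel. ∎

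**Remark 1.** These lower bounds also apply in the large-stride regime of [SB22]. For a fixed stride $(k_1,k_2)$, take $D$ to have sides $2b-1+2k_i$, take $a_1,a_2$ small enough, and translate $D$ by multiples of the stride. The same proofs give Theorem 1 with $2\gamma$ replaced by $|D|-7$, and Corollary 1 for large $n$. The constants then depend on the stride as well.

### 4.2 Inverse Theory

A diagram lists critical values without their locations. The next lemma recovers the locations.

**Lemma 2.** *Suppose the entries of the filters in $\mathcal G$ are algebraically independent over $\mathbb Q$, and let $\mathbb F$ be the field they generate. Suppose the pixels of $f$ are linearly independent over $\mathbb F$. If the windows of the seen vertices cover $P$ and have a connected intersection graph, then the Euler characteristic curves of the $f*g$, $g\in\mathcal G$, distinguish $f$ from every other image.*

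*Proof.* Let $f'$ have the same curves, and write $p'_r$ for its patches. Every critical value of $f*g$ is a jump of the curve, and hence is a value of $f'*g$. So if $r$ is seen, there are distinct filters $g_0,\dots,g_s$ and vertices $r_0,\dots,r_s$ with

$$\langle g_i,p_r\rangle=\langle z^{r_i}g_i,f'\rangle,\qquad 0\le i\le s.\tag{2}$$

The filters $g_1,\dots,g_s$ form a basis of $\mathbb F^B$. Thus each entry of $p_r$ is an $\mathbb F$-linear combination of pixels of $f'$. Since the seen windows cover $P$, the $N$ pixels of $f'$ span a space of dimension at least $N$ over $\mathbb F$. They are therefore linearly independent too.

Write $g_0=\sum_{i\ge1}c_ig_i$ with $c_i\in\mathbb F$. From (2) and the independence of the pixels of $f'$,

$$\sum_{i=1}^s c_i\,(z^{r_i}-z^{r_0})\,g_i=0 .$$

The $c_i$ and the entries of $g_1,\dots,g_s$ are $s(s+1)$ numbers generating a field of transcendence degree $s(s+1)$. They are thus algebraically independent, and each summand vanishes. This forces $r_i=r_0$ for all $i$, and (2) gives $p_r=p'_{r_0}$.

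Each seen window of $f$ therefore appears in $f'$ with some displacement. The pixels of $f'$ are distinct, so intersecting windows have the same displacement. By connectivity there is a single $v$ with $f(x)=f'(x+v)$ on all of $P$. Then $P+v\subseteq P$, so $v=0$. ∎

Both independence hypotheses hold almost surely if the bank has a density and is independent of $f$. It remains to show that enough vertices are seen.

### 4.3 Flatness

**Definition 4.** Given $f$, let $\kappa(r)$ be the probability that $r$ is critical for $f*g$, where $g$ is standard Gaussian.

**Definition 5.** For a set $A$ of vertices and a base point $r_0\in A$, let $T_A$ be the matrix with columns $p_r-p_{r_0}$, $r\in A\setminus\{r_0\}$. Write $\sigma_j(A)=\sigma_j(T_A)$.

Thus $\sigma_{k+1}(A)$ is small when the patches lie near a $k$-dimensional affine subspace. All our sets $A$ have bounded size, so changing the base point changes these numbers by bounded factors.

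A *square at $r$* is the vertex set of a unit square containing $r$. The *cross* at an interior vertex $r$ consists of $r$ and its four neighbors. For interior $r$, let $\tau(r)$ be the minimum of $\sigma_3$ over the four squares and $\sigma_4$ of the cross, all based at $r$.

**Lemma 3.** *Let $w_1,\dots,w_k$, with $k\ge3$, be independent vectors of norm $\lesssim1$ in a space of bounded dimension. Let $\sigma$ be their least singular value, and let $\phi\in(0,\pi/2]$ be the angle between the planes $\operatorname{span}(w_1,w_2)$ and $\operatorname{span}(w_1,w_3)$. For standard Gaussian $g$, either sign, and any $j\ge2$,*

$$\mathbb P\big(\pm\langle g,w_2\rangle\langle g,w_3\rangle>0,\ \ \langle g,w_1\rangle\langle g,w_j\rangle>0\big)\gtrsim\sigma\phi\gtrsim\sigma^2 .$$

*Proof.* The projections of $w_2$ and $w_3$ to $w_1^\perp$ span lines at angle $\phi$. So a proportion at least $\phi/\pi$ of the points $g_0$ in the unit ball of $w_1^\perp$ satisfy the first condition.

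Choose a unit vector $v$ orthogonal to $w_2,\dots,w_k$ with $\langle v,w_1\rangle\ge\sigma$. The point $g_0+\lambda v$ satisfies both conditions if $\lambda$ has the sign of $\langle g_0,w_j\rangle$. The map $(g_0,\lambda)\mapsto g_0+\lambda v$ has Jacobian $\gtrsim\sigma$. Taking $|\lambda|\le1$ gives a set of volume $\gtrsim\sigma\phi$ on which the Gaussian density is $\gtrsim1$.

Lastly, $\sigma\le\operatorname{dist}(w_3,\operatorname{span}(w_1,w_2))\lesssim\phi$. ∎

**Lemma 4.** *The following hold for almost every $f\in[0,1]^P$.*

*(a) If $A$ is a square at $r$, then $\sigma_3(A)\lesssim\sqrt{\kappa(r)}$.*

*(b) If $A$ consists of a boundary vertex $r$ and its two neighbors along the boundary, then $\sigma_2(A)\lesssim\kappa(r)$.*

*(c) If $Q$ is a $b\times b$ block of interior vertices and $Q^+$ is the concentric $(b+2)\times(b+2)$ block, then*

$$\sigma_3(Q^+)\cdot\min_Q\tau\lesssim\max_Q\kappa .$$

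*Proof.* By symmetry of the Gaussian law, each event in Lemma 1(b) has probability at most $2\kappa(r)$. Write $w_d=p_{r+d}-p_r$.

(a) Up to symmetry, $A=r+\{0,1\}^2$. Apply Lemma 3 to $(w_{e_1},w_{e_2},w_{e_1+e_2})$, with the minus sign and $j=2$. Its event is case 2 of Lemma 1(b).

(b) Case 3 has probability at least $1/\pi$ times the angle between the lines spanned by the two columns of $T_A$. This angle is $\gtrsim\sigma_2(A)$.

(c) Put $\Delta=\max_Q\kappa/\min_Q\tau$, assuming the denominator is nonzero. The application of Lemma 3 in (a) shows that $\operatorname{span}(w_{e_1},w_{e_2})$ and $\operatorname{span}(w_{e_1},w_{e_1+e_2})$ make an angle $\lesssim\Delta$.

Now apply Lemma 3 to $(w_{e_1},w_{e_2},w_{-e_2},w_{-e_1})$, with the plus sign and $j=4$. Its event is case 1. So $\operatorname{span}(w_{e_1},w_{e_2})$ and $\operatorname{span}(w_{e_1},w_{-e_2})$ also make an angle $\lesssim\Delta$.

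Using all symmetric versions of these two facts, we find that twelve planes at $r$ are within $O(\Delta)$ of one another. Four are spanned by adjacent axis vectors, and eight by an axis vector and an adjacent diagonal vector.

The plane $\operatorname{span}(w_{e_1},w_{e_1+e_2})$ at $r$ equals the plane $\operatorname{span}(w_{-e_1},w_{e_2})$ at $r+e_1$, and likewise vertically. So the planes at all vertices of $Q$ are within $O(\Delta)$ of a single plane. Every column of $T_{Q^+}$ is a bounded sum of vectors $\pm w_d$ at these vertices, and is therefore within $O(\Delta)$ of that plane. ∎

We next bound the probability of flatness. Let $L_A$ be the space of polynomials supported on $A$ whose coefficients sum to zero.

**Lemma 5.** *Let $A_1,\dots,A_J$ be a bounded number of vertex sets in a box of bounded size. Let $1\le k_j\le3$ and $|A_j|\ge k_j+2$. Suppose integers $0=\rho_0\le\rho_1\le\dots\le\rho_J$ satisfy*

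$$\dim(G_1H_1+\dots+G_jH_j)\ge\rho_j\qquad(1\le j\le J)$$

*whenever $G_i\subset\mathbb R^B$ and $H_i\subset L_{A_i}$ are subspaces of codimension $k_i$. Then, for $0<t_1\le\dots\le t_J$,*

$$\mathbb P\big(\sigma_{k_j+1}(A_j)\le t_j\text{ for all }j\big)\lesssim\prod_j t_j^{\rho_j-\rho_{j-1}} .$$

*Proof.* Each $T=T_{A_j}$ almost surely has rank at least $k=k_j$. To see this, base it at the lexicographically first vertex and expand a $k\times k$ minor. The last pixel involved occurs in only one entry, so induction shows that the minor is a nonzero polynomial.

Split the event into boundedly many parts, according to which $k_j\times k_j$ minor of each matrix has the largest modulus. On one part, reorder rows and columns to write

$$T=\begin{pmatrix}W&Y\\X&Z\end{pmatrix},\qquad \Gamma=\begin{pmatrix}-XW^{-1}&I\end{pmatrix},\qquad\Lambda=\begin{pmatrix}-W^{-1}Y\\I\end{pmatrix},$$

where $W$ is the chosen block. By Cramer's rule, the entries of $\Gamma$ and $\Lambda$ lie in $[-1,1]$.

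Each entry of the Schur complement $S=Z-XW^{-1}Y$ is a $(k+1)$-minor divided by $\det W$. Since $|\det W|\gtrsim\sigma_1\cdots\sigma_k$, its modulus is $\lesssim\sigma_{k+1}\le t_j$.

Differentiation gives $dS=\Gamma\,dT\,\Lambda$. The entries of $T$ are $\langle z^a(z^r-z^{r_0}),f\rangle$. So the gradient of an entry of $S$ is a product $gh$, where $g\in\mathbb R^B$ is a row of $\Gamma$ and $h\in L_{A_j}$ is given by a column of $\Lambda$. These rows and columns span subspaces $G_j$ and $H_j$ of codimension $k_j$.

By hypothesis, we can select $\rho_J$ entries with independent gradients, the first $\rho_j$ of them coming from the first $j$ matrices. Such a selection exists for all matrices $\Gamma$ and $\Lambda$ of the above shape with entries in $[-1,1]$, and these form a compact set. Hence, at every point of our event, some selection has a Jacobian minor of modulus $\gtrsim1$ with respect to some $\rho_J$ pixels.

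Split the event again according to these choices, and fix all other pixels. The selected entries define a rational map of bounded degree from $\mathbb R^{\rho_J}$ to itself. By Bézout's theorem, each value has boundedly many preimages with nonzero Jacobian. The values lie in a box of volume $\lesssim\prod_jt_j^{\rho_j-\rho_{j-1}}$, and the area formula gives the result. ∎

**Lemma 6.** *Let $G\subset\mathbb R^B$ and $H\subset L_A$ have codimension $k$.*

*(a) If $|A|=k+2$, then $\operatorname{in}(GH)$ contains all but at most $k$ points of $u+B$, for some $u\in A$.*

*(b) If $b\ge10$, $k=2$, and $A$ is a $(b+2)\times(b+2)$ block, then $\dim GH\ge2\gamma$.*

*Proof.* The set $\operatorname{in}(G)$ is $B$ with $k$ points removed, and $\operatorname{in}(H)$ is $A$ with $k+1$ points removed. Part (a) follows from (1).

For (b), the square $A+B$ has $(2b+1)^2$ points. We show that removing five points in total from $A$ and $B$ loses at most seven sums.

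Each removed point destroys at most one representation of a given sum. So a lost sum has at most five representations. It must lie at an offset $(i,j)$ from a corner of $A+B$, with $(i+1)(j+1)\le5$. Its summands lie in the corresponding $5\times5$ corner blocks of $A$ and $B$. As $b\ge10$, different corners have disjoint blocks.

Fix a corner, and let its two blocks contain $t$ removed points. Let $t_h$ of them lie on the horizontal edges, $t_v$ on the vertical edges, and $t_0\le2$ at the corners themselves. Then $t_h+t_v\le t+t_0$.

Losing the offset $(i,0)$ requires $i+1\le t_h$, and similarly vertically. The offset $(0,0)$ lies on both edges and is lost when $t_0\ge1$. So the two edges lose at most $t$ sums if $t_0\le1$, and at most $t+1$ if $t_0=2$. The only remaining offset is $(1,1)$, whose loss requires $t\ge4$.

This corner therefore loses at most $3t/2$ sums. The four corners lose at most $\lfloor15/2\rfloor=7$. ∎

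### 4.4 Random Filters

**Proposition 2.** *Let $b\ge10$ and $0<\delta\le1$. The probability that $\kappa\le\delta$ throughout a fixed set of vertices is*

*(a) $\lesssim\delta^\gamma$ for a $b\times b$ block of interior vertices;*

*(b) $\lesssim\delta^\gamma$ for a $(2b-1)\times(b-1)$ block of interior vertices;*

*(c) $\lesssim\delta^{\gamma/2}$ for a run of $b-1$ consecutive non-corner vertices on a side of $R$.*

*Proof.* (a) Translate the block to $Q=\{1,\dots,b\}^2$, and put $\tau=\min_Q\tau(r)$. On the event, Lemma 4(a) gives $\tau\le C\sqrt\delta$. Let $j\ge0$ be the largest integer with $2^j\le\delta^{-1/2}$ and $\tau\le C2^{-j}\sqrt\delta$. Then three conditions hold:

1. Some square or cross $A$ at a vertex of $Q$ has $\sigma_{|A|-1}(A)\lesssim2^{-j}\sqrt\delta$.
2. The four squares $w+\{0,1\}^2$, $w\in\{0,b\}^2$, have $\sigma_3\lesssim\sqrt\delta$.
3. $\sigma_3(Q^+)\lesssim2^j\sqrt\delta$.

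The third follows from Lemma 4(c), unless $2^j\sqrt\delta>1/2$, in which case it is trivial. There are boundedly many choices of $A$ in the first. Fix one, and apply Lemma 5 to these three groups in order.

By Lemma 6(a), the first group gives dimension at least $d_1=b^2-3$.

For the second, Lemma 6(a) supplies four translates of $B$, one in each closed quadrant of $\{0,\dots,2b\}^2$. They overlap only on the two central lines. There, $4b$ points are counted at most twice and the center at most four times. After removing two points from each translate, we have dimension at least

$$d_2=4b^2-(4b+3)-8=4b^2-4b-11 .$$

By Lemma 6(b), the third group gives $d_3=2\gamma$. The probability for this $j$ is thus

$$\lesssim(2^{-j}\sqrt\delta)^{d_1}(\sqrt\delta)^{d_2-d_1}(2^j\sqrt\delta)^{d_3-d_2}=\delta^\gamma\,2^{j(8b+8-b^2)} .$$

Since $b^2>8b+8$, the sum over $j$ is $\lesssim\delta^\gamma$.

(b) Translate the block to $\{0,\dots,2b-2\}\times\{0,\dots,b-2\}$. Consider the six squares with lower-left corners $w\in\{0,b-1,2b-2\}\times\{-1,b-2\}$. Each meets the block, so each has $\sigma_3\lesssim\sqrt\delta$.

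The translate of $B$ supplied by Lemma 6(a) contains $w+\{1,\dots,b-1\}^2$, and these six sets are disjoint. The dimension is at least $6(b-1)^2-12\ge2\gamma$, and Lemma 5 applies.

(c) Apply Lemma 4(b) at the two ends of the run. The two translates of $B$ supplied by Lemma 6(a) are offset by at least $b-4$ along the side. The dimension is at least $b(2b-4)-2\ge\gamma/2$. Apply Lemma 5 with both tolerances of order $\delta$. ∎

**Theorem 2.** *Fix $b\ge10$. If $M/N^{1/\gamma}\to\infty$, then a Gaussian bank of $M$ filters determines $f$ with probability tending to $1$. Its Euler characteristic curves suffice.*

*Proof.* Given $f$, the number $X$ of filters for which $r$ is critical is binomial. Hence

$$\mathbb P(r\text{ is not seen}\mid f)\le2^s\,\mathbb E(2^{-X}\mid f)\le2^se^{-M\kappa(r)/2}.\tag{3}$$

Apply this to the vertex with the largest $\kappa$ in a block or run, and integrate using Proposition 2. A block of either shape has no seen vertex with probability $\lesssim M^{-\gamma}$. A run has none with probability $\lesssim M^{-\gamma/2}$.

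There are $O(N)$ blocks and $O(\sqrt N)$ runs, so with high probability each contains a seen vertex. At a corner of $R$, $\kappa$ is almost surely positive by Lemma 1(b), and its law does not depend on $n$. So the four corners are also seen with high probability.

On this event, consecutive seen vertices along the boundary are at distance at most $b-1$. Their windows form a connected family covering the outer frame of $P$ of width $b$. The vertices whose windows contain any other pixel form an interior $b\times b$ block, so that pixel is covered too.

If the window of a seen vertex $r$ misses the frame, then

$$r+\{-(b-1),\dots,b-1\}\times\{1,\dots,b-1\}$$

is an interior block. It contains a seen vertex in a higher row, whose window meets that of $r$. Repeating this step connects $r$ to the frame. Lemma 2 now applies. ∎

**Remark 2.** For every $b\ge2$, using one square at each vertex gives $\mathbb P(\kappa(r)\le\delta)\lesssim\delta^{(b^2-2)/2}$, by Lemmas 4(a), 5 and 6(a). By (3), all vertices are seen with high probability once $M/N^{2/(b^2-2)}\to\infty$. This is our bound for Gaussian banks when $2\le b\le9$.

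### 4.5 Designed Filters

The gap between the two parts of Theorem 1 comes from polynomials with multiple zeros. If $h$ reduces an exponential by a factor $\eta$, then $h^k$ reduces it by $\eta^k$. We build a bank from such powers.

**Theorem 3.** *Fix $b\ge2$. For all large $n$ there is a bank of at most $N^{18/b^3}$ filters, depending only on $n$ and $b$, that determines $f$ with probability tending to $1$. Its Euler characteristic curves suffice.*

*Proof.* Put

$$\beta=\sum_{i=1}^b i^2-2>\frac{b^3}{3},\qquad\eta=\frac{N^{-1/\beta}}{\log N},\qquad\delta=\frac{\eta^6}{\log^3(1/\eta)} .$$

*The filters.* Let $\mathcal H$ be an $\eta$-net in the unit sphere of the three-dimensional space $L=L_{\{0,1\}^2}$, with $|\mathcal H|\lesssim\eta^{-2}$. Call a filter *basic* if it has the form

$$z^ah^k,\qquad h\in\mathcal H,\quad0\le k\le b-1,\quad a\in\{0,\dots,b-1-k\}^2 .$$

A *scaled* filter is a basic filter multiplied by $2^j$, where $0\le j\le\lceil b\log_2(1/\eta)\rceil$.

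Choose $g_1$ uniformly among the scaled monomials, and $g_2,g_3$ uniformly among all scaled filters, independently. Each triple has probability $\gtrsim\eta^4/\log^3(1/\eta)$. Let $\mu$ be the law of $\xi_1g_1+\xi_2g_2+\xi_3g_3$, with independent standard Gaussian $\xi_i$. This law is symmetric. Define $\kappa_\mu$ as in Definition 4, using $\mu$. We claim that every vertex satisfies

$$\mathbb P(\kappa_\mu(r)\le\delta)\lesssim\eta^\beta.\tag{4}$$

*A common relation.* Fix a square $A=w+\{0,1\}^2$ at $r$. Let $q(g)\in\mathbb R^3$ list the inner products of $g$ with the columns of $T_A$, based at $r$. Suppose $\kappa_\mu(r)\le\delta$. We show that some unit $\nu\in\mathbb R^3$ satisfies

$$|\nu\cdot q(g)|\lesssim\eta|q(g)|+\eta^b\qquad\text{for every basic }g.\tag{5}$$

If $|q(z^a)|<\eta^b$ for all $a\in B$, any $\nu$ will do. Otherwise, scale each basic $g$ with $|q(g)|\ge\eta^b$ so that $1\le|q(g)|\lesssim1$. Let $\mathcal V$ be the resulting set of vectors $q(g)$, and let $v_1\in\mathcal V$ come from a monomial.

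For $v_2,v_3\in\mathcal V$, let $\sigma$ be the least singular value of the matrix with rows $v_1,v_2,v_3$. Apply Lemma 3 to its columns, with the Gaussian vector $\xi$. Together with case 2 of Lemma 1(b), this gives

$$\kappa_\mu(r)\gtrsim\frac{\eta^4\sigma^2}{\log^3(1/\eta)},$$

and hence $\sigma\lesssim\eta$.

Choose $v_2$ farthest from the line $\mathbb Rv_1$, at distance $d$. If $d=0$, take any unit $\nu$ orthogonal to $v_1$. Otherwise, each triple $v_1,v_2,v_3$ has second singular value $\lesssim d$, so its determinant has modulus $\lesssim d\eta$. Since $|v_1\times v_2|\ge d$, every $v_3$ is within $O(\eta)$ of $\operatorname{span}(v_1,v_2)$. The unit normal to this plane satisfies (5).

*Iterating the relation.* We have $\nu\cdot q(g)=\langle z^wh_0g,f\rangle$ for some $h_0\in L$ that is independent of $g$ and has norm comparable to $1$. The functional $h\mapsto\langle z^whg,f\rangle$ on $L$ has norm $\lesssim|q(g)|$. So, normalizing $h_0$ and replacing it by the nearest $h\in\mathcal H$, we get

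$$|\langle z^whg,f\rangle|\lesssim\eta|q(g)|+\eta^b\qquad\text{for every basic }g .$$

Define

$$m_k=\max_{a\in\{0,\dots,b-k\}^2}|\langle z^{w+a}h^k,f\rangle|,\qquad0\le k\le b .$$

For a basic filter $g=z^ah^k$ we have $|q(g)|\lesssim m_k$. Thus $m_{k+1}\lesssim\eta m_k+\eta^b$. Since $m_0\le1$, it follows that $m_k\lesssim\eta^k$ for $1\le k\le b$.

*Counting.* Fix a unit $h\in L$. The linear forms defining $m_k$ are independent, because multiplication by $h^k$ is injective. There are $n_k=(b+1-k)^2$ of them. Put $n_{b+1}=0$.

Working down from $k=b$, we can select $n_k-n_{k+1}$ forms at level $k$ so that all the selected forms are independent. As in Lemma 5, compactness of the unit sphere gives a selection with a minor of modulus $\gtrsim1$. The probability that $m_k\lesssim\eta^k$ for all $k$ is therefore

$$\lesssim\prod_{k=1}^b\eta^{k(n_k-n_{k+1})}=\eta^{n_1+\dots+n_b}=\eta^{\beta+2}.$$

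Summing over $h\in\mathcal H$ proves (4).

*Recovery.* Since $N\eta^\beta\to0$, with high probability $\kappa_\mu>\delta$ at every vertex. Draw $M=\lceil\delta^{-1}\log^2N\rceil$ independent filters from $\mu$. The estimate (3) shows that every vertex is seen with high probability. Moreover $M=N^{6/\beta}(\log N)^{O(1)}\le N^{18/b^3}$ for large $n$.

To apply Lemma 2, add $t$ times an independent standard Gaussian filter to each member of the bank. The original convolutions are almost surely injective. So, for small enough $t=t(n)>0$, all their vertex orders are unchanged with probability at least $1-1/n$. The perturbed bank has a density, and Lemma 2 shows that it determines $f$ with high probability. By averaging, some fixed realization of the bank does at least as well. ∎

## 5 Conclusion

Generic injectivity of the CPT does not survive passage to a finite bank. For uniform random images and fixed $b$, it is replaced by a polynomial law. The exponent has order $b^{-3}$ for the best bank. For a Gaussian bank with $b\ge10$, it is exactly $1/(2b^2+2b-3)$. Several questions remain.

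- We have not proved that the Gaussian lower bound is sharp for $2\le b\le9$. For the $3\times3$ filters of [SB22], the required order lies between $N^{1/21}$ and $N^{2/7}$. We expect the former.
- Theorems 1 and 3 determine the optimal exponent only up to an absolute constant factor. Does $b^3$ times that exponent converge?
- The experiments of [SB22] treat pixels as top-dimensional cells, whereas we follow their theory and treat them as vertices. The exponents for the other construction remain to be found.
- Lemma 2 relies on exact values and gives no bound on the effect of noise. A stable version may require more filters.
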